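# ON WEIGHT-SHARING AND MARGINAL LIKELIHOOD IN ARCHITECTURE SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

First-order weight-sharing fits one set of weights on training data and then moves the architecture along the validation gradient with those weights frozen. This is usually described as a crude approximation to bilevel optimization. We prove that it follows a different objective, the Bayesian marginal likelihood. For ridge regression over high-dimensional parameterized feature maps, with no model assumed for the labels, the frozen validation gradient is asymptotically a positive multiple of the gradient of the negative log marginal likelihood. The implied noise variance is the geometric mean of the training and validation errors. The identity holds uniformly over the search space and has a version for smooth convex losses. When labels come from a random network in a mixture search space, we show that every unconstrained equilibrium of the method is globally optimal, yet the method can converge to an arbitrarily bad architecture on the simplex. Adding an explicit, sometimes negative, multiple of the training gradient removes this failure. The corrected method gets within $\delta$ of the *global* bilevel optimum over $|O|^{|E|}$ architectures in $\mathcal O(|E|\log|O|/\delta)$ updates, up to a vanishing statistical error, without hypergradients.

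## 1 INTRODUCTION

Architecture search is commonly posed as a bilevel problem: choose the architecture whose trained weights have the smallest validation loss. First-order DARTS (Liu et al., 2019) and its descendants avoid the expensive part of this problem by ignoring how the trained weights depend on the architecture. Khodak et al. (2019) gave convergence guarantees for the single-level training objective and generalization guarantees for the exact bilevel optimum. Their algorithm EDARTS is first-order, so neither guarantee covers it. We study two questions about such methods, in their setting of parameterized feature maps.

*1. What does first-order weight-sharing optimize?* Let $e_T,e_V$ be the training and validation mean squared errors, $K_\theta$ the Gram matrix of the $n$ training examples under architecture $\theta$, and $\lambda$ the weight decay. We prove that, with the weights frozen,

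$$\frac{\nabla_\theta e_V}{e_V}=\frac{\nabla_\theta e_T}{\sqrt{e_Te_V}}+\frac1n\nabla_\theta\log\det(K_\theta+\lambda I)+o(1).\tag{1}$$

The right side is the gradient of the normalized negative log marginal likelihood of the training set. The validation split therefore supplies the Occam factor of Bayesian model selection, although the algorithm never computes a determinant.

*2. Can frozen-weight gradients solve the bilevel problem globally?* The usual ways of using them cannot. We give an instance on which the training gradient, the validation gradient, and every positive combination of them lead to a bad architecture. However, (1) identifies a signed combination that does work. For labels generated by a random network in a mixture search space, exponentiated gradient along this direction reaches the global optimum and also tunes the weight decay.

**Related Work:** Failures of DARTS were documented by Zela et al. (2020). He et al. (2020) attributed them to gradient error and proposed a positive combination of the two gradients; see Shukla et al. (2026) for a survey. Convergence theory for bilevel problems with a non-convex outer objective gives stationary points and needs either hypergradients (Ji et al., 2021) or a second inner problem (Kwon et al., 2023). Oymak et al. (2021) bound the generalization error of bilevel solutions and solve a rank-one instance spectrally. To our knowledge, no earlier work identifies the statistical objective behind the frozen validation gradient.

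Classically, cross-validation *with retraining* corresponds to AIC (Stone, 1977). The marginal likelihood, or evidence (MacKay, 1992; Immer et al., 2021), has been related to predictive losses summed over all training-set sizes (Fong and Holmes, 2020; Lyle et al., 2020). Identity (1) instead concerns one split and one trained model. The accompanying relation between the *values* $e_T$ and $e_V$ is the known consistency of generalized cross-validation (Golub et al., 1979; Patil et al., 2021).

Our proofs use leave-one-out expansions in the style of El Karoui (2018), concentrated features as in Louart et al. (2018), and a decomposition due to Bousquet et al. (2020). The optimization argument is an instance of variational coherence (Zhou et al., 2017), applied to a linear covariance model (cf. Zwiernik et al., 2017).

## 2 THE FIRST-ORDER WEIGHT-SHARING PROBLEM

Let $T$ and $V$ be independent samples of $n$ i.i.d. examples $(x,y)\sim\mathcal D$. Architectures $\theta\in\Theta\subseteq[0,1]^k$ index feature maps $\phi_\theta$ that are differentiable in $\theta$. Write $\ell_T,\ell_V,\ell_{\mathcal D}$ for the averages of $\ell(\langle w,\phi_\theta(x)\rangle,y)$. The bilevel problem is

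$$\min_\theta\ \ell_V(\hat w,\theta)\qquad\text{s.t.}\qquad\hat w=\arg\min_w\ \mathcal L_T(w),\quad\mathcal L_T(w)=n\,\ell_T(w,\theta)+\tfrac\lambda2\|w\|^2.\tag{2}$$

Throughout, $\partial_j\ell_T$ and $\partial_j\ell_V$ are derivatives in $\theta_j$ **with $w$ frozen at $\hat w$**. For the square loss $\ell(h,y)=\frac12(h-y)^2$ we put $e_T=2\ell_T$, $e_V=2\ell_V$ and $e_{\mathcal D}=2\ell_{\mathcal D}$, all evaluated at $\hat w$.

Fix a constant $L\ge2$. Call a vector-valued map $\xi(x)$ **regular** if it is $L/\sqrt n$-Lipschitz, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le L^2$. This is the usual scaling when the number of features is comparable to $n$ or larger. The input and feature dimensions are otherwise unrestricted.

**Assumption 2.1.** *We have $\lambda\in[1/L,L]$, and the following hold for all $\theta\in\Theta$ and $j\le k$.*

1. *The law of $x$ satisfies the log-Sobolev inequality $\operatorname{Ent}f^2\le2\mathbb E\|\nabla f\|^2$, as a standard Gaussian does. The label satisfies $1/L\le\mathbb Ey^2\le L$ and $\|y\|_{L^p}\le Lp$ for $p\ge\log n$.*
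2. *In its first argument, the loss satisfies $0\le\ell''\le L$, $|\ell'''|\le L$ and $|\ell'(0,y)|\le L(1+|y|)$.*
3. *The map $\phi_\theta$ is regular, and $\partial_j\phi_\theta=P^\top\chi$ for a deterministic matrix $P$ such that $\chi$ and $P\phi_\theta$ are regular. (It suffices that $\partial_j\phi_\theta$ is regular.)*
4. *The kernels $\langle\phi_\theta(x),\phi_\theta(x')\rangle$ and $\langle\partial_j\phi_\theta(x),\phi_\theta(x')\rangle$, and their $\ell_1$-Lipschitz constants in $\theta$, are bounded in absolute value by $\Lambda(x)\Lambda(x')$, where $\mathbb E\Lambda^2\le n^L$.*

The dependence of $y$ on $x$ is arbitrary. Constants $c,C$ and $\mathcal O(\cdot)$ depend only on $L$, and "w.h.p." means with probability $1-\mathcal O(1/n)$. Our statistical error is

$$\varepsilon=(k\log n)^{C_0}/\sqrt n$$

for a suitable constant $C_0$. We assume that $\varepsilon$ is below a small constant, which allows $k$ to be a small power of $n$.

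**Feature Map Selection:** A *mixture supernet* has edges $E$ and operations $O$, with $|O|\ge2$. Each pair $j=(e,o)$ has a feature map $\psi_j$, possibly zero, and these maps may be correlated. A discrete architecture concatenates one map per edge, and we assume that each such concatenation is regular. For $\theta$ in the product of $|E|$ simplices put

$$\phi_\theta=(\sqrt{\theta_j}\,\psi_j)_j,\qquad\text{so that}\qquad K_\theta=\sum\nolimits_j\theta_jK_j,$$

where $K_j$ is the Gram matrix of $\psi_j$. Squared norms and distances under $\phi_\theta$ are averages over discrete architectures, so $\phi_\theta$ is regular. Item 3 holds with $\chi=\psi_j/2$ and $P\phi_\theta=\psi_j$. Item 4 holds with $\Lambda^2=\sum_j\|\psi_j\|^2$. The frozen gradients extend continuously to the boundary of the simplices.

**Neural Architecture Search:** Consider a DARTS cell of bounded size on Gaussian inputs with $\mathcal O(n)$ pixels. Give it a tanh stem, skip connections, average pooling, and tanh convolutions with fixed bounded filters. Let $\phi_\theta$ be its centered output divided by $\sqrt n$. Each output coordinate and its $\theta$-derivatives are bounded Lipschitz functions of boundedly many pixels, and each pixel affects boundedly many coordinates. Items 3 and 4 therefore hold, although $K_\theta$ is now nonlinear in $\theta$.

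## 3 EVIDENCE MAXIMIZATION WITH WEIGHT-SHARING

**An Exact Special Case:** The mechanism is easiest to see when validation reuses the training inputs with fresh noise. Here the network can be nonlinear in its weights.

**Proposition 3.1.** *Let $h(w,\theta)\in\mathbb R^n$ be the outputs of a smooth network on fixed inputs, and let $J=\partial h/\partial w$. Let the training and validation labels $y,y'$ be independent $N(f,\sigma^2I)$. Suppose $\hat w(y)$ is a $C^1$ choice of critical point of $\frac12\|h-y\|^2+\frac\lambda2\|w\|^2$, with invertible Hessian $H$. Suppose also that $h$ and $\partial_jh$ at $\hat w(y)$, and their derivatives in $y$, grow at most polynomially. Then*

$$\mathbb E\,\partial_je_V=\mathbb E\,\partial_je_T+\frac{\sigma^2}n\,\mathbb E\operatorname{tr}\big(H^{-1}\partial_j(J^\top J)\big).$$

*Proof.* We have $\partial_je_V-\partial_je_T=\frac2n\langle y-y',\partial_jh\rangle$ and $\partial\hat w/\partial y=H^{-1}J^\top$. Gaussian integration by parts, as in Stein (1981), gives the expectation $\frac{2\sigma^2}n\mathbb E\operatorname{tr}(\partial_jJ\,H^{-1}J^\top)$. $\square$

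For a model linear in $w$, the trace in the proposition equals $\partial_j\log\det(K_\theta+\lambda I)$. A real validation set has new inputs, on which a high-dimensional model behaves very differently, and its labels need not follow a noise model. The same term nevertheless appears, with a coefficient determined by the data.

**The General Identity:** Let $g_i$ and $D_i$ be the values of $\ell'$ and $\ell''$ at the $i$th training example. Let $D=\operatorname{diag}(D_i)$ and $H=\nabla^2\mathcal L_T(\hat w)$. Define

$$\tau=\mathbb E_x\,\phi_\theta^\top H^{-1}\phi_\theta,\qquad\overline{g^2}=\frac1n\sum_ig_i^2,\qquad\nu=\frac1n\sum_i\frac{D_i}{1+\tau D_i},\qquad\Omega=\frac1{2n}\log\det(\lambda I+DK_\theta).$$

Here $\Omega$ is the Occam term of the Laplace approximation to the evidence. Let $\ell^\tau(h,y)=\min_v\{\ell(v,y)+(v-h)^2/(2\tau)\}$ be the Moreau envelope of the loss, with $\ell^0=\ell$.

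**Theorem 3.1.** *Under Assumption 2.1, w.h.p., simultaneously for all $\theta$, $\lambda$ and $j$ with $\nu>0$,*

$$\partial_j\ell^\tau_V=\partial_j\ell_T+\frac{\overline{g^2}}{\nu}\,\partial_j\Omega+\mathcal O(\varepsilon/\nu),$$

*where the derivatives hold $\hat w$, $\tau$ and $D$ fixed.*

*Proof Summary.* Deleting example $i$ shifts its prediction by about $\tau g_i$. It shifts the $\theta_j$-derivative of that prediction by about $\dot\tau g_i$, for a single scalar $\dot\tau$. The same scalar determines $\partial_j\Omega$, and leave-one-out averages match validation averages. The full proof is in Appendix A. $\square$

For the square loss $\ell^\tau=\ell/(1+\tau)$, so the theorem describes the unmodified validation gradient. Under the prior $w\sim N(0,\frac{\sigma^2}\lambda I)$ and Gaussian noise of variance $\sigma^2$, the vector $y$ of training labels has

$$\mathcal F(\theta,\sigma^2):=-\frac2n\log p(y\mid\theta,\sigma^2)=\frac{\lambda\,y^\top Gy}{n\sigma^2}-\frac1n\log\det G+\log\frac{2\pi\sigma^2}\lambda,\qquad G=(K_\theta+\lambda I)^{-1}.$$

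**Corollary 3.1.** *For the square loss let $\hat\sigma^2=\sqrt{e_Te_V}$ and $\gamma=\frac\lambda n\operatorname{tr}G$. W.h.p., for all $\theta$, $\lambda$ and $j$,*

$$\frac{\partial_je_V}{e_V}=\partial_j\mathcal F(\theta,\sigma^2)\Big|_{\sigma^2=\hat\sigma^2}+\mathcal O(\varepsilon).\tag{3}$$

*Moreover $e_T$, $e_V$ and $\gamma$ lie in $[c,C]$, and both $e_V$ and $e_{\mathcal D}$ equal $e_T/\gamma^2+\mathcal O(\varepsilon)$.*

This is (1). Because $\hat\sigma^2$ varies with $\theta$, the search direction need not be the gradient of one fixed function. If the search space can rescale its features, however, the equilibria are those of type-II maximum likelihood, including the estimate of the noise.

**Corollary 3.2.** *On the same event, suppose $\sum_jv_j\partial_jK_\theta=K_\theta$ for some vector $v$. If every $\partial_je_V$ vanishes at $\theta$, then all partial derivatives of $\mathcal F$ at $(\theta,\hat\sigma^2)$, including the one in $\sigma^2$, are $\mathcal O((1+\|v\|_1)\varepsilon)$. Conversely, at any stationary point $(\theta,\sigma^2)$ of $\mathcal F$ we have $\sigma^2=\hat\sigma^2+\mathcal O(\varepsilon)$ and $\partial_je_V=\mathcal O(\varepsilon)$.*

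**The Role of the Validation Split:** Khodak et al. (2019) asked why a split should help when architecture parameters do not visibly control model complexity. For first-order methods, (1) gives an answer: the split adds a log-determinant complexity penalty to the single-level gradient.

The right side of (3) also depends only on the kernels. Two sharing schemes that satisfy Assumption 2.1 and induce the same kernels, such as $\phi_\theta$ and $R_\theta\phi_\theta$ for rotations $R_\theta$, thus have the same search direction up to $\mathcal O(\varepsilon)$.

## 4 GLOBAL OPTIMIZATION OF THE BILEVEL FORMULATION

We now consider mixture supernets with the square loss and $\lambda\in[\lambda_-,\lambda_+]\subseteq[1/L,L]$. The inputs and features are as in Section 2, and the labels come from the search space.

**Assumption 4.1.** *For an unknown $\theta^*$ in the product of simplices and an unknown $\lambda^*\in[\lambda_-,\lambda_+]$, the labels are $y=\langle w^*,\phi_{\theta^*}(x)\rangle+N(0,\lambda^*)$. The noise is independent, and $w^*\sim N(0,I)$ is drawn once.*

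Let $e^*_{\mathcal D}=\min_{\theta,\lambda}e_{\mathcal D}(\theta,\lambda)$, with the weights retrained at each $(\theta,\lambda)$. This is at most the stand-alone risk of every discrete architecture. By Corollary 3.1, minimizing $e_{\mathcal D}$ is equivalent to solving (2) up to $\mathcal O(\varepsilon)$.

**Theorem 4.1.** *Under Assumption 4.1, w.h.p. the following holds for all $\theta$, $\lambda$ and $\delta\ge0$. If $\partial_je_V\ge-\delta$ for all $j$ and $\sum_j\theta_j\partial_je_V\le\delta$, then*

$$e_{\mathcal D}(\theta,\lambda)\le e^*_{\mathcal D}+\mathcal O(k(\delta+\varepsilon)).$$

For $\delta=0$ these are the first-order equilibrium conditions when every edge keeps some weight on a zero operation, so that normalization does not bind. At such equilibria, ignoring the hypergradient costs nothing. Without this slack the method can fail.

**Theorem 4.2.** *For every $R\ge1$ there is a constant $L$ and, for all large $n$, an instance of Assumption 4.1 with one edge, two operations and $\lambda=\lambda^*$, such that w.h.p.:*

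1. *The stand-alone risk of the second operation exceeds $R$ times that of the first.*
2. *Let $t$ be the weight of the second operation. For all $t\in[\frac12,1)$, the frozen derivatives satisfy $\partial_te_T\le-c$ and $\partial_te_V\le-c$.*

*This also holds if operations are multiplied by $\theta_j$, as in DARTS, instead of $\sqrt{\theta_j}$.*

From the uniform initialization, exponentiated gradient therefore converges to the bad operation whether it uses the training gradient, the validation gradient, or any fixed positive combination.

**Algorithm and Guarantee:** By (3), the validation gradient evaluates the evidence at noise level $\hat\sigma^2$, whereas the prior $N(0,I)$ calls for $\sigma^2=\lambda$. The two evidence gradients differ by a known multiple of the training gradient.

---

**Algorithm 1:** Corrected first-order exponentiated gradient.

---

Add an edge $0$ with two weights that encode $\lambda=\theta_{0,-}\lambda_-+\theta_{0,+}\lambda_+$. Start from uniform $\theta^{(1)}$.

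**for** $t=1,\dots,N$ **do**

> Train the shared weights at $\theta^{(t)}$, and set $\mu=1/\lambda-1/\sqrt{e_Te_V}$.
>
> Set $d_j=\partial_je_V/e_V+\mu\,\partial_je_T$ for each operation $j$, and $d_{0,\pm}=-\mu\,e_T\lambda_\pm/\lambda$.
>
> Set $\theta^{(t+1)}_j\propto\theta^{(t)}_j\exp(-\eta d_j)$, normalizing on each edge.

**Output:** the average $(\bar\theta,\bar\lambda)$ of the first $N$ iterates.

---

**Theorem 4.3.** *Under Assumption 4.1, for a step size $\eta$ depending only on $L$, w.h.p. for every $N$,*

$$e_{\mathcal D}(\bar\theta,\bar\lambda)-e^*_{\mathcal D}\le\mathcal O\!\left(\frac{|E|\log|O|}N+k\varepsilon\right).$$

*The same bound holds for $\frac1n\|K_{\bar\theta}+\bar\lambda I-K_{\theta^*}-\lambda^*I\|_F^2$.*

*Proof Sketch.* By Corollary 3.1, $d$ is the evidence gradient. Its inner product with $\theta-\theta^*$ is a squared distance between covariance matrices, which in turn controls the excess risk. The mirror descent potential then telescopes despite the non-convexity. Appendix B proves all three theorems. $\square$

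In particular, suppose $\theta^*$ is a discrete architecture, and the normalized squared distance above is at least $\zeta\ge Ck\varepsilon$ whenever one of its operations has weight at most $\frac12$. Then taking the largest weight on each edge recovers $\theta^*$ exactly after $\mathcal O(|E|\log|O|/\zeta)$ updates.

## 5 SCOPE OF THE RESULTS

Apart from Proposition 3.1, our results concern a linear predictor on centered, concentrated features, trained to optimality between architecture updates. They do not cover deep networks with all layers trained, or methods that sample discrete architectures. For losses other than the square loss, Theorem 3.1 involves the Moreau envelope on the validation set. Global optimality uses Assumption 4.1 and a kernel linear in $\theta$, while Theorem 3.1 and its corollaries use neither. We report no experiments.

# A THE GRADIENT IDENTITY

This appendix proves Theorem 3.1 and its corollaries.

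## A.1 PRELIMINARIES

Matrix norms are operator norms unless marked otherwise. Write $Z\prec\delta$ if $\|Z\|_{L^p}\le Cp^C\delta$ for all $p\ge\log n$, and $Z\approx Z'$ if $Z-Z'\prec n^{-1/2}$. These bounds can be added, averaged and, by Hölder's inequality, multiplied. We use two standard facts.

* The log-Sobolev inequality passes to product measures and gives $\Pr(|f-\mathbb Ef|>t)\le2e^{-t^2/2}$ for $1$-Lipschitz $f$ (Ledoux, 2001, Chapter 5).
* Martingale differences satisfy $\|\sum_iZ_i\|_{L^p}^2\le p\sum_i\|Z_i\|_{L^p}^2$ for $p\ge2$ (Rio, 2009).

**Lemma A.1.** *Let $\xi$ be regular, let $u$ and $A$ be deterministic, and let $\Xi$ have rows $\xi(x_1),\dots,\xi(x_n)$. Then:*

1. *$\|\xi\|\prec1$, $\ \langle u,\xi\rangle\prec\|u\|/\sqrt n$, and $\|\mathbb E\xi\xi^\top\|\le C/n$.*
2. *$\xi^\top A\xi-\mathbb E\xi^\top A\xi\prec\|A\|/\sqrt n$.*
3. *$\Pr(\|\Xi\|>Ct)\le e^{-nt^2}$ for $t\ge1$.*

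*Proof.* Part 1 is Lipschitz concentration. For part 2, symmetrize, split and rescale to reduce to $0\preceq A\preceq I$. Then $Z=\|A^{1/2}\xi\|$ satisfies $Z\prec1$ and $Z\approx\mathbb EZ$, so $Z^2\approx(\mathbb EZ)^2\approx\mathbb EZ^2$. For part 3, fix a unit vector $v\in\mathbb R^n$. The function $\|\Xi^\top v\|$ is $L/\sqrt n$-Lipschitz in $(x_1,\dots,x_n)$ and has mean at most $L$. Take a union bound over a $\frac12$-net of at most $5^n$ unit vectors. $\square$

The next lemma is the moment form of an argument of Bousquet et al. (2020); see also Yuan and Li (2023).

**Lemma A.2.** *Let $Z_1,\dots,Z_n$ be functions of independent $z_1,\dots,z_n$, and let $\mathbb E_l$ integrate out $z_l$. Suppose $\mathbb E_iZ_i=0$, $Z_i\prec1$, and $Z_i\approx\mathbb E_lZ_i$ for $l\ne i$, uniformly in $i,l$. Then $\frac1n\sum_iZ_i\approx0$.*

*Proof.* Fix $p$ and let $\beta=\max_{l\ne i}\|Z_i-\mathbb E_lZ_i\|_{L^p}$. Let $I_s(i)$ be the dyadic block of $[n]$ of length at most $2^s$ containing $i$. Obtain $Z_i^s$ from $Z_i$ by integrating out the variables in $I_s(i)\setminus\{i\}$, so that $Z_i^0=Z_i$.

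Integrating out one variable at a time writes $Z_i^s-Z_i^{s+1}$ as a sum of at most $2^s$ martingale differences of norm at most $\beta$. Its norm is thus at most $\sqrt{p2^s}\,\beta$. Given the variables outside a level-$s$ block, the differences $Z_i^s-Z_i^{s+1}$ for $i$ in that block are independent and centered. Their sum therefore has norm at most $p2^s\beta$.

There are at most $2n/2^s$ blocks on each of $\lceil\log_2n\rceil$ levels. These contribute $\mathcal O(p\beta\log n)$ to the average, and $\log n\le p$. The remaining terms $\mathbb E[Z_i\mid z_i]$ are independent and centered, so their average is $\prec n^{-1/2}$. $\square$

## A.2 THE IDENTITY AT A FIXED ARCHITECTURE

Fix $\theta,\lambda,j$. Write $\phi=\phi_\theta$, $\dot\phi=\partial_j\phi_\theta$ and $w=\hat w$, and use a subscript $i$ for evaluation at $z_i=(x_i,y_i)$. The map $\xi=(\phi,\chi,P\phi)$ is regular with constant $2L$. Let $\Phi$ and $B=\Phi P^\top$ be the data matrices of $\phi$ and $P\phi$. Define

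$$\|v\|_*=\|v\|+\|Pv\|,\qquad\text{so that}\qquad|\langle v,\dot\phi_i\rangle|\le\|\chi_i\|\,\|v\|_*.$$

**Step 1: stability.** Let $\bar H=\lambda I+\Phi^\top\bar D\Phi$ for any diagonal $0\preceq\bar D\preceq LI$. Then

$$\lambda P\bar H^{-1}=P-B^\top\bar D\Phi\bar H^{-1}.\tag{4}$$

Hence $\Gamma=C(1+\|\Xi\|)^2\prec1$ satisfies $\|\bar H^{-1}v\|_*\le\Gamma\|v\|_*$ and $\|\Phi^\top r\|_*\le\Gamma\|r\|$ for all $v,r$.

Let $\mathcal L$ be obtained from $\mathcal L_T$ by deleting examples and adding a linear term, and let $w_{\mathcal L}$ be its minimizer. The mean value theorem, applied to each $\ell'$, gives $\nabla\mathcal L(v)=\bar H(v-w_{\mathcal L})$ for some such $\bar H$. Thus

$$\|v-w_{\mathcal L}\|_*\le\Gamma\|\nabla\mathcal L(v)\|_*.\tag{5}$$

A superscript $(i)$ will mean that example $i$ is deleted. Taking $v=0$ in (5) gives $\|w\|_*,\|w^{(i)}\|_*\prec\sqrt n$. Since $w^{(i)}$ is independent of $z_i$, Lemma A.1 gives $\langle w^{(i)},\phi_i\rangle\prec1$. We also have $\nabla\mathcal L_T(w^{(i)})=\ell'(\langle w^{(i)},\phi_i\rangle,y_i)\,\phi_i$, so (5) yields

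$$\|w-w^{(i)}\|_*\prec1,\qquad\text{and hence}\qquad g_i\prec1.\tag{6}$$

**Step 2: one Newton step.** Let $H_i=\lambda I+\Phi^\top D^{(i)}\Phi$ be the Hessian of $\mathcal L_T^{(i)}$ at $w^{(i)}$, where $D_i^{(i)}=0$. Put

$$u_i=H_i^{-1}\phi_i,\qquad q_i=\langle\phi_i,u_i\rangle\ge0,\qquad\dot q_i=\langle\dot\phi_i,u_i\rangle.$$

For $l\ne i$ the vector $H_i^{-1}\phi_l$ is independent of $z_i$, so $\langle\phi_l,u_i\rangle\prec n^{-1/2}$.

The vector $w$ minimizes $\mathcal L_T^{(i)}(v)+g_i\langle v,\phi_i\rangle$. Expand the gradient of this objective at $v=w^{(i)}-g_iu_i$. The linear terms cancel, leaving $\Phi^\top r$ with $r_i=0$ and $|r_l|\le Lg_i^2\langle\phi_l,u_i\rangle^2\prec1/n$. Thus $\|r\|\prec n^{-1/2}$, and (5) gives $\|w-w^{(i)}+g_iu_i\|_*\prec n^{-1/2}$. Consequently

$$\langle w,\phi_i\rangle\approx\langle w^{(i)},\phi_i\rangle-g_iq_i,\qquad\langle w,\dot\phi_i\rangle\approx\langle w^{(i)},\dot\phi_i\rangle-g_i\dot q_i,\qquad D_l\approx D_l^{(i)}\ \ (l\ne i).\tag{7}$$

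**Step 3: the shifts do not depend on $i$.** Let $\dot\tau=\mathbb E_x\,\dot\phi^\top H^{-1}\phi$. By (4),

$$\lambda\dot q_i=\langle\chi_i,P\phi_i\rangle-\chi_i^\top B^\top D^{(i)}\Phi H_i^{-1}\phi_i.$$

So $q_i$ and $\dot q_i$ are quadratic forms in $\xi_i$ whose matrices are independent of $z_i$ and have norm $\prec1$. By Lemma A.1 they are $\approx$ their conditional means, which are $\tau^{(i)}$ and $\dot\tau^{(i)}$.

By (7), $D-D^{(i)}$ is the sum of a bounded rank-one matrix and a matrix of norm $\prec n^{-1/2}$. Here the maximum over $l$ costs only a factor $n^{1/p}\le e$. The resolvent identity shows that $H^{-1}-H_i^{-1}$ and $B^\top D\Phi H^{-1}-B^\top D^{(i)}\Phi H_i^{-1}$ each split into a matrix of rank at most two and norm $\prec1$, and a matrix of norm $\prec n^{-1/2}$.

These matrices are traced against blocks of $\mathbb E\xi\xi^\top$, which have operator norm $\mathcal O(1/n)$ and nuclear norm $\mathcal O(1)$. Therefore

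$$q_i\approx\tau^{(i)}\approx\tau,\qquad\dot q_i\approx\dot\tau^{(i)}\approx\dot\tau.\tag{8}$$

Note also that $0\le\tau\le L^3$ and $\dot\tau\prec1$.

**Step 4: the determinant.** With $D$ fixed, $\Omega-\frac1{2n}\log\det H$ does not depend on $\theta$. Hence $\partial_j\Omega=\frac1n\sum_iD_i\langle\dot\phi_i,H^{-1}\phi_i\rangle$. We have

$$Hu_i=(1+D_iq_i)\phi_i+\Phi^\top r,$$

where $r_i=0$ and $r_l=(D_l-D_l^{(i)})\langle\phi_l,u_i\rangle\prec1/n$. Apply $H^{-1}$, pair with $\dot\phi_i$, and use (8). This gives $\langle\dot\phi_i,H^{-1}\phi_i\rangle\approx\dot\tau/(1+\tau D_i)$, and so

$$\partial_j\Omega\approx\nu\dot\tau.\tag{9}$$

**Step 5: the gradients.** The derivative $g=(\ell^\tau)'(h,y)$ is the unique solution of $g=\ell'(h-\tau g,y)$. Implicit differentiation gives $|\partial_hg|\le L$, $|\partial_\tau g|\le L|g|$ and $|g|\le|\ell'(h,y)|$. In particular $g_i=(\ell^\tau)'(\langle w,\phi_i\rangle+\tau g_i,y_i)$ exactly.

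For a training set $U$ with associated $w_U,\tau_U$, and a point $z=(x,y)$, define

$$g(z;U)=(\ell^{\tau_U})'(\langle w_U,\phi(x)\rangle,y),\qquad f(z;U)=g(z;U)\,\langle w_U,\dot\phi(x)\rangle.$$

Equations (7) and (8) give $g_i\approx g(z_i;T^{(i)})$ and

$$\partial_j\ell_T=\frac1n\sum_ig_i\langle w,\dot\phi_i\rangle\approx\frac1n\sum_if(z_i;T^{(i)})-\dot\tau\,\overline{g^2}.\tag{10}$$

For $z$ independent of $T$, Lemma A.1, (6) and (8) give $f(z;T)\prec1$ and $f(z;T)\approx f(z;T^{(l)})$. The same bounds hold with $T^{(i)}$ in place of $T$, because Steps 1–3 apply equally to $n-1$ examples. Lemma A.2 therefore applies to $Z_i=f(z_i;T^{(i)})-\mathbb E_zf(z;T^{(i)})$. We obtain

$$\frac1n\sum_if(z_i;T^{(i)})\approx\mathbb E_zf(z;T)\approx\frac1n\sum_{z\in V}f(z;T)=\partial_j\ell_V^\tau,$$

where the second step concerns a conditionally i.i.d. average. Combining this with (9) and (10),

$$\nu\,(\partial_j\ell_V^\tau-\partial_j\ell_T)\approx\overline{g^2}\,\partial_j\Omega.\tag{11}$$

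The same argument with $g(z;U)^2$ in place of $f(z;U)$ gives

$$\overline{g^2}\approx\mathbb E_z\,g(z;T)^2\approx\frac1n\sum_{z\in V}g(z;T)^2.\tag{12}$$

For the square loss, the Sherman–Morrison formula gives $\lambda G_{ii}=1-\phi_i^\top H^{-1}\phi_i=1/(1+q_i)$. Hence

$$\gamma\approx1/(1+\tau).\tag{13}$$

## A.3 UNIFORMITY AND THE SQUARE LOSS

*Proof of Theorem 3.1.* Let $K$ and $M$ denote the two kernels of Assumption 2.1, and also their training Gram matrices. Thus $\partial_jK=M+M^\top$. We have $w=\Phi^\top\alpha$, where $\lambda\alpha+\ell'(K\alpha,y)=0$. Predictions and their frozen derivatives are $\sum_i\alpha_iK(x,x_i)$ and $\sum_i\alpha_iM(x,x_i)$. For a general loss put

$$G=(\lambda I+DK)^{-1}D=D^{1/2}(\lambda I+D^{1/2}KD^{1/2})^{-1}D^{1/2}.$$

Then

$$\partial_j\Omega=\tfrac1n\operatorname{tr}(GM),\qquad\lambda\tau=\mathbb E_x\Big[K(x,x)-\sum\nolimits_{i,l}G_{il}K(x,x_i)K(x,x_l)\Big].$$

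For every diagonal $0\preceq D\preceq LI$ we have $\|G\|\le L/\lambda$ and $(\lambda I+DK)^{-1}=(I-GK)/\lambda$. The latter bounds the inverse Jacobian of the equation for $\alpha$.

W.h.p., $\Lambda(x)$ and $|y|$ are at most $n^C$ on $T\cup V$. On this event the formulas above show that $K$, $M$ and all terms of (11)–(13) are $n^C$-Lipschitz in $(\theta,\lambda)$, after enlarging $C$. Take a net of mesh $n^{-C-1}$, which has $n^{\mathcal O(k)}$ points. At each point and for each $j$, apply $\Pr(|Z|>e\|Z\|_{L^p})\le e^{-p}$ with $p$ a large multiple of $k\log n$. Then (11)–(13) hold w.h.p., uniformly, with error $\mathcal O(\varepsilon)$. Dividing (11) by $\nu$ finishes the proof. $\square$

The same net and Lemma A.1(3) show that w.h.p. $\|K\|,\|M\|\le C$ uniformly. Also $\|y\|^2/n\approx\mathbb Ey^2$, so w.h.p. $\|y\|^2/n\in[c,C]$.

*Proof of Corollary 3.1.* Now $\alpha=Gy$, and

$$e_T=\frac{\lambda^2}n\|\alpha\|^2,\qquad\partial_je_T=-\frac\lambda n\alpha^\top(\partial_jK)\alpha=\partial_j\Big(\frac\lambda ny^\top Gy\Big).\tag{14}$$

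Thus $e_T,\gamma\in[c,C]$, while $\partial_je_T$ and $\partial_j\Omega$ are $\mathcal O(1)$. Since $\ell^\tau=\ell/(1+\tau)$ and $\overline{g^2}=e_T$, equation (12) says that $e_V$ and $e_{\mathcal D}$ both equal $(1+\tau)^2e_T+\mathcal O(\varepsilon)$. With (13), this proves the second claim.

It also gives $(1+\tau)e_T=\hat\sigma^2+\mathcal O(\varepsilon)$ and $(1+\tau)\hat\sigma^2=e_V+\mathcal O(\varepsilon)$. Since $\nu=1/(1+\tau)$, Theorem 3.1 reads

$$\frac{\partial_je_V}{1+\tau}=\partial_je_T+\frac{\hat\sigma^2}n\,\partial_j\log\det(K+\lambda I)+\mathcal O(\varepsilon).$$

Dividing by $\hat\sigma^2$ gives (1), which is (3) by (14). $\square$

*Proof of Corollary 3.2.* Substituting $K=G^{-1}-\lambda I$ gives the exact identity

$$\sum_jv_j\partial_j\mathcal F=-\frac{\lambda\,\alpha^\top K\alpha}{n\sigma^2}+\frac{\operatorname{tr}(GK)}n=\sigma^2\frac{\partial\mathcal F}{\partial\sigma^2}+\frac{e_T}{\sigma^2}-\gamma.$$

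Since $e_T/\hat\sigma^2=\gamma+\mathcal O(\varepsilon)$, the first claim follows from (3). At a stationary point the identity forces $\sigma^2=e_T/\gamma=\hat\sigma^2+\mathcal O(\varepsilon)$, and (3) gives the converse. $\square$

# B GLOBAL OPTIMIZATION

This appendix proves the results of Section 4.

## B.1 GRADIENTS AND RISK UNDER ASSUMPTION 4.1

We first check that, w.h.p. over $w^*$, the conditional label distribution satisfies Assumption 2.1 with a larger constant. Given $x$ alone, $y$ is Gaussian with variance $\|\phi_{\theta^*}(x)\|^2+\lambda^*$, so $\|y\|_{L^p}\le Cp$. Markov's inequality, summed over integers $p\ge\log n$, gives the conditional moment bounds. Next, $\mathbb E[y^2\mid w^*]=\lambda^*+w^{*\top}\Sigma w^*$, where $\Sigma=\mathbb E\phi_{\theta^*}\phi_{\theta^*}^\top$. This is at least $1/L$, has bounded mean, and has variance $2\operatorname{tr}\Sigma^2=\mathcal O(1/n)$. So Corollary 3.1 applies.

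Write $S=K_\theta+\lambda I=G^{-1}$, and let $S_*=G_*^{-1}$ be its value at $(\theta^*,\lambda^*)$. Define

$$\langle A,A'\rangle_G=\tfrac1n\operatorname{tr}(GAGA'),\qquad s=\hat\sigma^2/\lambda,\qquad\Delta=S-S_*/s,\qquad\tilde G=nG/\operatorname{tr}G.$$

W.h.p., $s$ and all eigenvalues of every $S$ lie in $[c,C]$. For symmetric $A$, the quantity $\langle A,A\rangle_G$ is then comparable to $\|A\|_F^2/n$.

**Lemma B.1.** *W.h.p., for all $\theta$, $\lambda$ and $j$:*

1. *$\partial_je_V/e_V=\langle\Delta,K_j\rangle_G+\mathcal O(\varepsilon)$, and $\langle\Delta,I\rangle_G=\mathcal O(\varepsilon)$.*
2. *The direction in Algorithm 1 is $d_j=\langle S-S_*,K_j\rangle_G+\mathcal O(\varepsilon)$. This includes edge $0$, with $K_{0,\pm}=\lambda_\pm I$.*
3. *$e_{\mathcal D}=\frac1n\operatorname{tr}(\tilde G^2S_*)+\mathcal O(\varepsilon)$. Moreover $e_{\mathcal D}-e^*_{\mathcal D}\le\mathcal O\big(\frac1n\|S-rS_*\|_F^2+\varepsilon\big)$ for $r\in\{1,1/s\}$.*

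*Proof.* Given the training inputs, $y\sim N(0,S_*)$, so $y/\sqrt n$ is a regular function of a standard Gaussian. Lemma A.1(2) and the net of Appendix A.3 give, uniformly for $A\in\{I,K_1,\dots,K_k\}$,

$$\tfrac1n\alpha^\top A\alpha=\langle S_*,A\rangle_G+\mathcal O(\varepsilon),\qquad\text{while}\qquad\tfrac1n\operatorname{tr}(GA)=\langle S,A\rangle_G.\tag{15}$$

The first formula of part 1 follows from (1), (14) and (15). For the second, $\langle\Delta,I\rangle_G=(\gamma-e_T/\hat\sigma^2)/\lambda+\mathcal O(\varepsilon)=\mathcal O(\varepsilon)$.

For part 2, (1) and (14) give

$$d_j=\frac{\partial_je_T}\lambda+\frac{\operatorname{tr}(GK_j)}n+\mathcal O(\varepsilon)=\frac{\operatorname{tr}(GK_j)-\alpha^\top K_j\alpha}n+\mathcal O(\varepsilon).$$

On edge $0$ we have $-\mu e_T/\lambda=\gamma/\lambda-e_T/\lambda^2+\mathcal O(\varepsilon)=(\operatorname{tr}G-\|\alpha\|^2)/n+\mathcal O(\varepsilon)$. Now apply (15).

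For part 3, the first formula follows from $e_{\mathcal D}=e_T/\gamma^2+\mathcal O(\varepsilon)$ and (15). The matrix $S_*\tilde G_*$ is a multiple of $I$, and $\operatorname{tr}(\tilde G-\tilde G_*)=0$. Therefore

$$\operatorname{tr}(\tilde G^2S_*)=\operatorname{tr}(\tilde G_*^2S_*)+\|(\tilde G-\tilde G_*)S_*^{1/2}\|_F^2.$$

Hence $e^*_{\mathcal D}=\frac1n\operatorname{tr}(\tilde G_*^2S_*)+\mathcal O(\varepsilon)$. Finally, the map $S\mapsto\tilde G$ is invariant under scaling and is $\mathcal O(1)$-Lipschitz in Frobenius norm on matrices with spectrum in $[c,C]$. $\square$

## B.2 EQUILIBRIA AND FAILURE OF THE UNCORRECTED METHOD

*Proof of Theorem 4.1.* Expand $\Delta=\sum_j(\theta_j-\theta_j^*/s)K_j+(\lambda-\lambda^*/s)I$. By Lemma B.1(1) and the hypotheses,

$$\langle\Delta,\Delta\rangle_G=\sum_j\Big(\theta_j-\frac{\theta_j^*}s\Big)\frac{\partial_je_V}{e_V}+\mathcal O(k\varepsilon)\le\mathcal O(k(\delta+\varepsilon)).$$

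Apply Lemma B.1(3) with $r=1/s$. $\square$

*Proof of Theorem 4.2.* Many weak features act as extra weight decay (Kobak et al., 2020). By Lemma B.1(1), the frozen validation gradient does not detect this effect, and the construction exploits that.

Let $x=(x',x'')$ be standard Gaussian, with blocks of dimensions $\lfloor n/2\rfloor$ and $n^2$. For constants $a=8R$ and $b\ge8$, take

$$\psi_1=\sqrt{a/n}\;x',\qquad\psi_2=\big(\sqrt{2a/n}\;x',\ \sqrt b\,x''/n\big),\qquad\theta^*=(1,0),\qquad\lambda=\lambda^*=1.$$

For $m\ge m'$, the singular values of an $m\times m'$ standard Gaussian matrix lie in $\sqrt m\pm(\sqrt{m'}+u)$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). So w.h.p. $K_1$ has $\lceil n/2\rceil$ zero eigenvalues and the rest lie in $[0.08a,3a]$. Likewise $\|K_2-2K_1-bI\|=\mathcal O(n^{-1/2})$. By Chebyshev's inequality, $\frac1n\operatorname{tr}K_1=a/2+o(1)$ w.h.p.

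By Lemma B.1(3), the first operation has risk $n/\operatorname{tr}G_*+o(1)\le2+o(1)$. For the second operation, $\|\tilde G-I\|$ is at most an absolute constant times $a/b$, plus $o(1)$. Choosing $b$ large makes its risk as close as we like to $\frac1n\operatorname{tr}S_*=1+4R+o(1)$. This proves claim 1.

Since $S_*=K_1+I$, at weight $t$ we have

$$S=A\,S_*+(B-A)I,\qquad\partial_tS=A'S_*+(B'-A')I,$$

up to $\mathcal O(n^{-1/2})$ in operator norm, for scalar functions $A(t)$ and $B(t)$. With multipliers $\sqrt{\theta_j}$ these are $A=1+t$ and $B=1+bt$. With multipliers $\theta_j$ they are $A=(1-t)^2+2t^2$ and $B=1+bt^2$. The latter is a mixture with weights $\theta_j^2$ and an added zero operation, so Lemma B.1 applies through the chain rule. In both cases $A'\ge1$, $B'\ge b$ and $B-A\ge1$ on $[\frac12,1]$.

It follows that $\partial_tS\succeq\frac b2I$, and (14) gives $\partial_te_T\le-c$.

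For the validation gradient, write $\Delta=(A-1/s)S_*+(B-A)I$ up to the same error. Eliminate $A-1/s$ using $\langle\Delta,I\rangle_G=\mathcal O(\varepsilon)$. This gives

$$\frac{\partial_te_V}{e_V}=A'\langle\Delta,S_*\rangle_G+\mathcal O(\varepsilon)=-A'(B-A)\,\frac{\langle I,I\rangle_G\langle S_*,S_*\rangle_G-\langle I,S_*\rangle_G^2}{\langle I,S_*\rangle_G}+\mathcal O(\varepsilon).$$

The denominator lies in $[c,C]$. The numerator equals $\langle I,I\rangle_G\min_r\langle S_*-rI,S_*-rI\rangle_G$. It is at least $c$, because about half the eigenvalues of $S_*$ equal $1$ and the others are at least $1+0.08a$. This proves claim 2. $\square$

## B.3 CONVERGENCE OF THE CORRECTED METHOD

*Proof of Theorem 4.3.* Include edge $0$ in $\theta$ and $\theta^*$, so that $S_\theta=\sum_j\theta_jK_j$ is linear in $\theta$. Define

$$F(\theta)=\tfrac1n\big[\operatorname{tr}(S_\theta^{-1}S_*)+\log\det S_\theta\big].$$

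Then $|F|\le C$ and $\partial_jF=\langle S_\theta-S_*,K_j\rangle_G$. Lemma B.1(2) gives $\|d-\nabla F\|_\infty=\mathcal O(\varepsilon)$. By linearity,

$$\langle\nabla F(\theta),\theta-\theta^*\rangle=\langle S_\theta-S_*,S_\theta-S_*\rangle_G\ge\frac cn\|S_\theta-S_*\|_F^2.\tag{16}$$

For any direction $v$ we have $\pm S_v\preceq\sum_j|v_j|K_j\preceq\max_e\|v_e\|_1\,S_{\theta'}$, where $\theta'$ normalizes $|v|$ on each edge (arbitrarily where $v_e=0$). So the second derivative of $F$ along $v$ is at most $\beta\max_e\|v_e\|_1^2$ for a constant $\beta$. Take $\eta=1/\beta$.

Let $\mathrm{KL}$ denote relative entropy summed over edges. The exponentiated gradient update satisfies, for every feasible $u$,

$$\eta\langle d^{(t)},\theta^{(t)}-u\rangle=\mathrm{KL}(u\|\theta^{(t)})-\mathrm{KL}(u\|\theta^{(t+1)})+\mathrm{KL}(\theta^{(t)}\|\theta^{(t+1)}).\tag{17}$$

For $u=\theta^{(t+1)}$ the right side is the symmetrized divergence $J_t$ between successive iterates. Pinsker's inequality gives $J_t\ge\max_e\|\theta_e^{(t+1)}-\theta_e^{(t)}\|_1^2$. Therefore

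$$F(\theta^{(t+1)})\le F(\theta^{(t)})-\frac{J_t}\eta+\frac\beta2J_t+\mathcal O(k\varepsilon)=F(\theta^{(t)})-\frac\beta2J_t+\mathcal O(k\varepsilon).$$

Since $F$ is bounded, $\sum_{t\le N}J_t=\mathcal O(1+Nk\varepsilon)$.

Now sum (17) with $u=\theta^*$. Its last term is at most $J_t$, and $\mathrm{KL}(\theta^*\|\theta^{(1)})\le|E|\log|O|+\log2$. Using (16) and convexity of the squared norm,

$$\frac1n\|S_{\bar\theta}-S_*\|_F^2\le\frac1N\sum_{t\le N}\frac1n\|S_{\theta^{(t)}}-S_*\|_F^2\le\mathcal O\!\left(\frac{|E|\log|O|}N+k\varepsilon\right).$$

This is the second claim. The first follows from Lemma B.1(3) with $r=1$. $\square$
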